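# Causal Topologies That Low Order Statistics Cannot Exclude

Claude

*Autonomous unpublished manuscript*

Abstract— **The directed information graph of a network with indegree at most $K$ is determined by the joint laws of groups of $K+1$ processes. We ask which graphs can be ruled out from the laws of groups of $r$ processes, and give an exact answer. Either a separation in the graph forces a data processing inequality on these laws, or the graph can reproduce them exactly for every stationary Markov process with a positive trigonometric polynomial transition density. Every strongly $r$-connected graph is of the second kind. So for $K\ge2$ and indegree $K$, statistics of order $K+1$ decide every edge, while the order $K$ statistics of such a process decide none.**

## I. INTRODUCTION

When a large system of interacting random processes is studied, reliable statistics are often available only for a few processes at a time. Quinn, Kiyavash, and Coleman showed that this can be enough [1]. If no process has more than $K$ parents, then the laws of groups of $K+1$ processes determine the causal structure. They later showed by an example that groups of $K$ processes do not always suffice [2].

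That example leaves open how much is lost with smaller groups. Pairwise analyses are routinely applied to systems that are not trees, in the hope that most of the result is right. Suppose that every pairwise law agrees exactly with a tree model, and that no process has more than two parents. Must the true graph resemble the tree? More generally, which graphs can be excluded by the laws of groups of $r$ processes?

Our results are as follows.

- We characterize the graphs that statistics of order $r$ cannot exclude (Theorem 5.6). They are the graphs in which no $r$ vertices screen an outside vertex from one of their own. Such a graph reproduces exactly the order $r$ statistics of every stationary Markov process with a positive trigonometric polynomial transition density, whatever its topology and coupling strength. It reproduces those of every stationary process with densities to any accuracy.
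- For $K\ge2$, a random $K$-regular digraph has this property for $r=K$ with high probability. It follows that the order $K$ statistics of any of these Markov processes establish neither the presence nor the absence of a single edge, even when the indegree is known to be at most $K$.
- Faithfulness does not restore identifiability. A single collection of order $K$ statistics arises on all of these graphs, from networks in which every edge is strong under every conditioning.

The networks we construct are stationary, positive, and strictly causal. They have finite memory and no hidden processes.

## II. RELATED WORK

The closest earlier result is the exclusive-or example of [2], which shows that directed informations among $K$ processes cannot guarantee recovery. It concerns one distribution, which violates the faithfulness condition of that paper (its Assumption 2). For Bayesian networks of indegree at most $K$, Liu and Chen [3, Lemma 7] give two faithful laws with different skeletons and the same marginals of order $K$. In both works the ambiguous statistics are specially chosen. Here the statistics and the graph are both prescribed, independently of each other.

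Budroni, Miklin, and Chaves [4] ask which static causal structures are consistent with all marginals on a given family of sets. They obtain Markov random fields on triangulations of that family. When every pair is observed, the triangulation is the complete graph. In the positive direction, Kinnear and Mazumdar [5] study pairwise Granger tests on graphs with at most one directed path between any two nodes.

Several of our tools have known sources. Screening is a form of the separation criteria of Eichler [6] and Didelez [7], and Lemma 4.1 is an instance of the associated Markov properties. Edge masks that cancel in a sum go back to Chaum [8]. Secret transmission using a directed path together with undirected connectivity appears in Franklin and Yung [9] and in Renault, Renou, and Tomala [10]. In our setting the transmission must also be noisy, and its existence must be undetectable. Shah and Peters [11] hide information in the fine scale of a continuous variable to prove that conditional independence is hard to test. We do so with widely spaced frequencies, as in Riesz products [12].

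Section III fixes the model. Section IV identifies graphs that can be excluded, and Section V shows that no others can. Section VI treats bounded indegree.

## III. DEFINITIONS

### A. Notation and Information Measures

- There are $m$ jointly stationary processes $\mathbf X_k=(X_{k,t})_{t\in\mathbb Z}$, indexed by $k\in[m]=\{1,\dots,m\}$. The whole collection is $\underline{\mathbf X}$. For $S\subseteq[m]$, $X_S^n$ denotes the values of the processes in $S$ at times $1,\dots,n$.
- The *statistics of order $r$* are the laws of the entire trajectories $(\mathbf X_k)_{k\in R}$, for all $R$ with $|R|=r$. Throughout, $2\le r<m$.
- Causally conditioned directed information is
$$\mathrm I_n(S\to v\,\|\,Q)=\sum_{t=1}^n \mathrm I\big(X_S^{t-1};X_{v,t}\,\big|\,X_{Q\cup\{v\}}^{t-1}\big).$$
We omit $Q$ when it is empty.
- Graphs are directed, have vertex set $[m]$, and have no loops. Cycles are allowed. The parents of $k$ are $\mathrm{pa}(k)$. The set $\mathrm{an}(S)$ consists of $S$ and its ancestors. $G[S]$ is the induced subgraph, and $\mathrm{out}(R)$ is the set of edges whose tail is in $R$. The words *connected* and *component* ignore directions unless qualified by *strong*.
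- $\mathsf A$ denotes either $\mathbb Z_q$ with $q\ge2$, or the circle $\mathbb T=\mathbb R/\mathbb Z$. Densities on powers of $\mathsf A$ are relative to the uniform law. A *polynomial* is a real-valued finite linear combination of characters. On powers of $\mathbb T$ these are the trigonometric polynomials. On powers of $\mathbb Z_q$ every real function is a polynomial.

### B. Networks and Screening

*Definition 3.1:* A stationary process $\underline{\mathbf X}$ is a *positive Markov process* if it is Markov with some finite memory $L\ge1$, and its transition density $p$, relative to a product of $m$ probability measures, is bounded away from $0$ and $\infty$. It is *polynomial* if its alphabet is a power of $\mathsf A$ and $p$ is a polynomial.

Such a density satisfies Doeblin's condition, so its $L$-step kernel on windows of length $L$ is a strict contraction in total variation [13]. Hence it has exactly one stationary law. On each finite window, that law is continuous in total variation under uniform perturbations of $p$.

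*Definition 3.2:* A positive Markov process is a *network* if
$$p(\underline x_t\mid \underline x_{t-1},\dots,\underline x_{t-L})=\prod_{k=1}^m p_k(x_{k,t}\mid \underline x_{t-1},\dots,\underline x_{t-L}).\tag{1}$$
Its *graph* has an edge $j\to k$, for $j\ne k$, iff $p_k$ depends (up to null sets) on the past of $\mathbf X_j$.

This is the stationary form of Assumption 1 of [1]. By positivity, $j\to k$ is an edge iff the last $L$ values of $\mathbf X_j$ carry information about $X_{k,t}$ given the last $L$ values of the other processes. So the graph is both the generative model graph and the directed information graph.

*Theorem 3.3 ([1]):* Let $m\ge K+2$. Two networks of indegree at most $K$ with the same statistics of order $K+1$ have the same graph.

The argument of [1] applies directly. Take $L$ at least as large as both memories, and condition on the last $L$ values of $\mathbf X_k$. The information that the last $L$ values of a set $S$ carry about $X_{k,t}$ is maximal iff $S\supseteq\mathrm{pa}(k)$. Thus $\mathrm{pa}(k)$ is the intersection of the maximizing $K$-sets.

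*Definition 3.4:* Let $v\in R$ and $a\notin R$. The set $R$ *screens* $a$ from $v$ in $G$ if $a$ and $v$ lie in different components of
$$G[\mathrm{an}(R\cup\{a\})]-\mathrm{out}(R).$$
The graph $G$ is *$r$-inseparable* if this happens for no $R$, $v$, $a$ with $|R|=r$.

For fixed $r$ this can be checked in polynomial time. As an illustration, attach a sink to the complete digraph on $r+1$ vertices. If the sink has $r$ parents, they screen it from each of themselves. If it has $r+1$ parents, the graph is $r$-inseparable.

## IV. EXCLUDING TOPOLOGIES WITH A SCREENING SET

One simple family of networks excludes every graph that can be excluded.

*Example 1:* For $a\ne v$, the *single-edge network* $a\to v$ on $\mathbb T$ is defined as follows. The processes other than $\mathbf X_v$ are mutually independent and i.i.d. uniform. Given the past, $X_{v,t}$ has density
$$1+\tfrac12\cos 2\pi(x-X_{a,t-1}).$$
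Let $c>0$ be the divergence of this density from the uniform one. The processes other than $\mathbf X_a$ are also mutually independent and i.i.d. uniform. So for every $S\subseteq[m]\setminus\{a,v\}$,
$$\mathrm I_n(a\to v\,\|\,S)=(n-1)c,\qquad \mathrm I_n(S\to v)=0.\tag{2}$$

Screening yields a data processing inequality that this network violates. The constant below accounts for the stationary initial condition.

*Lemma 4.1:* Suppose that $R$ screens $a$ from $v$ in $G$. For every network whose graph is a subgraph of $G$, there is a constant $C$ such that for all $n$,
$$\mathrm I_n(a\to v)\le \mathrm I_n(R\setminus\{v\}\to v)+C.\tag{3}$$

*Proof:* Let $N=\mathrm{an}(R\cup\{a\})$. Let $J$ be the component of $v$ in $G[N]-\mathrm{out}(R)$, and let $J'=N\setminus J$, so that $a\in J'$. Vertices of $J$ have their parents in $J\cup R$, and vertices of $J'$ have theirs in $J'\cup R$.

Let $O$ denote the values of all processes at times $1-L,\dots,0$. Since $N$ is closed under taking parents, the density of $(X_N^{t-1},X_{v,t})$ given $O$ is
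$$\Big[p_v(x_{v,t}\mid\cdot)\prod_{s=1}^{t-1}\prod_{k\in J}p_k(x_{k,s}\mid\cdot)\Big]\Big[\prod_{s=1}^{t-1}\prod_{k\in J'}p_k(x_{k,s}\mid\cdot)\Big].$$
The two brackets share only $x_R^{t-1}$ and $O$. Hence $X_{v,t}$ and $X_a^{t-1}$ are independent given $(X_R^{t-1},O)$. By the chain rule,
$$\begin{aligned}
\mathrm I(X_a^{t-1};X_{v,t}\mid X_v^{t-1})
&\le \mathrm I(X_{R\setminus\{v\}}^{t-1},O,X_a^{t-1};X_{v,t}\mid X_v^{t-1})\\
&=\mathrm I(X_{R\setminus\{v\}}^{t-1};X_{v,t}\mid X_v^{t-1})+\mathrm I(O;X_{v,t}\mid X_R^{t-1}).
\end{aligned}$$
Since $v\in R$, the last terms sum over $t\le n$ to at most $\mathrm I(O;X_R^n)$. By the Markov property, this is at most $\mathrm I(O;X_{[m]}^L)\le L\log\sup p$. ∎

*Theorem 4.2:* If $G$ is not $r$-inseparable, then the order $r$ statistics of some single-edge network arise from no network whose graph is a subgraph of $G$.

*Proof:* Let $R$ screen $a$ from $v$, with $|R|=r$. Both directed informations in (3) are determined by the statistics of order $r$. For the single-edge network $a\to v$ they equal $(n-1)c$ and $0$, so (3) fails for large $n$. ∎

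## V. REPRODUCING STATISTICS ON INSEPARABLE TOPOLOGIES

We now show that screening is the only obstruction. The following example shows how a false edge can arise.

*Example 2:* Let $\mathbf X_1$ and $\mathbf X_2$ be independent i.i.d. uniform processes on $\mathbb T$, and let
$$X_{3,t}=X_{1,t-1}+X_{2,t-1}+E_t,\qquad X_{4,t}=X_{3,t-1}-X_{2,t-2}+E'_t,$$
where the noises are independent with density $1+\frac12\cos2\pi x$. Then $X_{4,t}=X_{1,t-2}+E_{t-1}+E'_t$, and every pair other than $(\mathbf X_1,\mathbf X_4)$ is independent. The pairwise statistics are exactly those of a network whose only edge is $1\to4$. The true graph has four edges, and $1\to4$ is not among them.

In this example the graph was built for the purpose, and the false edge has a delay long enough for a signal to travel. To imitate arbitrary dynamics on a given graph, one vertex will sample the trajectories in advance and deliver them secretly to the others. Three lemmas prepare the construction. The first supplies the routes.

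*Lemma 5.1:* Let $G$ be $r$-inseparable, and write $G_b=G[\mathrm{an}(b)]$.

1) Every vertex has at least $r$ parents.
2) Some vertex $\rho$ lies in $\mathrm{an}(b)$ for every $b$.
3) $G_b-\mathrm{out}(R)$ is connected for every $b$ and every $R$ with $|R|\le r$.

*Proof:* 1) Otherwise some $r$-set $R$ contains a vertex $v$ and all its parents. Deleting $\mathrm{out}(R)$ isolates $v$, so $R$ screens any $a\notin R$ from $v$.

2) By 1), a strong component with no incoming edges has at least $r+1$ vertices. If there were two such components, an $r$-set in one would screen any vertex of the other. So there is only one, and we take $\rho$ in it.

3) By 1), $|\mathrm{an}(b)|\ge r+1$. Enlarge $R\cap\mathrm{an}(b)$ to an $r$-set $R'\subset\mathrm{an}(b)$. Choose $a\in\mathrm{an}(b)\setminus R'$, with $a=b$ if $b\notin R'$. Then $\mathrm{an}(R'\cup\{a\})=\mathrm{an}(b)$, so $R'\cup\{a\}$ lies in one component of $G_b-\mathrm{out}(R')$. Every vertex of $G_b$ has a directed path to $b$. Stopped on first reaching $R'\cup\{a\}$, this path uses no edge of $\mathrm{out}(R')$. Hence $G_b-\mathrm{out}(R')$ is connected, and so is $G_b-\mathrm{out}(R)$. ∎

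The second lemma supplies secrecy. A *flow* $f$ assigns an element of $\mathsf A$ to each edge of a graph. Its divergence $\operatorname{div}f(k)$ is the sum over edges leaving $k$ minus the sum over edges entering $k$. The divergences sum to zero. Spanning trees ignore directions, and opposite edges count as distinct.

*Lemma 5.2:* Let $f$ be a random flow with fixed divergence on a connected graph $H$. Suppose that its values off some spanning tree are i.i.d. uniform. Then its values on any edge set $D$ with $H-D$ connected are i.i.d. uniform.

*Proof:* Let $T$ be any spanning tree. The values off $T$ can be chosen freely, and the divergence then determines the values on $T$, one leaf at a time. So restriction to the edges off $T$ is a continuous isomorphism from the group of flows with zero divergence onto a power of $\mathsf A$. The flows with the given divergence form a coset of this group. Thus $f$ is uniform on that coset iff its values off $T$ are i.i.d. uniform. Apply this first to the given tree and then to a spanning tree of $H-D$. ∎

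Positivity forces every transmission to be noisy. The third lemma compensates for this noise in advance. We write $F^{*j}$ for the $j$-fold convolution of $F$.

*Lemma 5.3:* Let $\underline{\mathbf X}$ be a positive polynomial Markov process on $\mathsf A^m$ with memory $\ell$. There exist

- a strictly positive, nonconstant polynomial density $F$ on $\mathsf A$, and
- a positive polynomial Markov process $Z_t=(W_t,V_t)\in\mathsf A^m\times\mathsf A^{m\ell}$ with memory $\ell$,

such that adding independent noises of density $F^{*m}$ to all the $W_{k,t}$ gives a process with the law of $\underline{\mathbf X}$.

*Proof:* Let $\Phi_h$ be the $h$th Fejér kernel if $\mathsf A=\mathbb T$, and $q\,1\{x=0\}$ if $\mathsf A=\mathbb Z_q$. Put
$$F_h=(1-1/h)\Phi_h+1/h.$$
This is a strictly positive, symmetric polynomial density, and each of its Fourier coefficients tends to $1$ as $h\to\infty$. On the span of finitely many characters, convolution with $F_h$ or $F_h^{*m}$ in any chosen coordinates is therefore invertible for large $h$, and the inverse tends to the identity. So for large $h$, a given strictly positive polynomial has a strictly positive polynomial deconvolution.

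Write the transition density of $\underline{\mathbf X}$ as $p(y\mid x_1,\dots,x_\ell)$, where $x_i\in\mathsf A^m$ is the value $i$ steps back. Deconvolve in the conditioning variables. For $g=F_h^{\otimes m}$ with $h$ large, we obtain a strictly positive polynomial $\tilde p$ with
$$\int \tilde p(y\mid v_1,\dots,v_\ell)\prod_{i=1}^{\ell} g(v_i-x_i)\,dv=p(y\mid x_1,\dots,x_\ell).\tag{4}$$
This deconvolution fixes constants and commutes with integration in $y$, so $\tilde p$ is a density in $y$. For $v_t=(v_t^{(1)},\dots,v_t^{(\ell)})$, define the transition density
$$\kappa_0(y_t,v_t\mid\text{past})=\tilde p\big(y_t\mid v_{t-1}^{(1)},\dots,v_{t-\ell}^{(\ell)}\big)\prod_{i=1}^{\ell} g\big(v_t^{(i)}-y_t\big).$$
Now take $F=F_{h'}$ with $h'$ large, and deconvolve $\kappa_0$ by $F^{*m}$ in each coordinate of $y_t$. This preserves the integral over $y_t$, so it gives a strictly positive polynomial transition density $\kappa$. Let $Z=(W,V)$ be its stationary process, and let $Y$ be $W$ plus the noises.

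Since $\kappa$ depends on the past only through $V$, the process $(Y,V)$ has transition density $\kappa_0$. Condition on its values before time $1$, write the density of times $1,\dots,n$ with $n>\ell$, and integrate out $v_1,\dots,v_n$. Each $v_s^{(i)}$ occurs in $g(v_s^{(i)}-y_s)$ and in at most one factor $\tilde p$, the one at time $s+i$. By (4), the result is a function of $y_1,\dots,y_\ell$ times
$$\prod_{t=\ell+1}^n p(y_t\mid y_{t-1},\dots,y_{t-\ell}).$$
Averaging over the conditioning preserves this form. Hence $Y$ is stationary and Markov with transition density $p$, and it has the law of $\underline{\mathbf X}$. ∎

We can now build the network. Fix $\rho$ as in Lemma 5.1. For each $b\ne\rho$, fix a spanning tree $T_b$ of $G_b$ with all edges directed toward $b$. Let $d_b(k)$ be the distance from $k$ to $b$ in $T_b$.

At time $t$, process $k$ takes a value $(Y_{k,t},U_{k,t})\in\mathsf A\times\mathsf A^B$. To *write* a symbol is to place it in a coordinate of $U_{k,t}$ reserved for symbols of that kind. Unused coordinates are i.i.d. uniform. One round starts at every $\tau\in\mathbb Z$, so rounds overlap, and each reserved coordinate is filled exactly once per time step. All uniform symbols and noises below are drawn afresh, independently of each other and of $Z$.

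---

**Algorithm 1. Imitate** (round $\tau$)

**Input:** $G$, $\rho$, the trees $T_b$, and $F$ and $Z=(W,V)$ from Lemma 5.3.

1. **At time $\tau$:** Each $j\in\mathrm{pa}(\rho)$ writes a uniform $s_j\in\mathsf A^{m(\ell+1)}$. For each $b\ne\rho$ and each edge $e$ of $G_b$ outside $T_b$, the tail of $e$ writes a uniform value $f^b_e\in\mathsf A$.
2. **At time $\tau+1$:** $\rho$ writes $s_\rho=Z_\tau-\sum_{j\in\mathrm{pa}(\rho)}s_j$.
3. **At time $\tau+m+1-d_b(k)$,** for each $b\neq\rho$ and $k\in\mathrm{an}(b)\setminus\{b\}$: $k$ writes the value of $f^b$ on its outgoing edge in $T_b$, chosen so that
$$\operatorname{div}f^b(k)=E^b_k+1\{k=\rho\}\,W_{b,\tau},\qquad E_k^b\sim F.$$
4. **At time $\tau+m+1$:** Each $b\ne\rho$ sets
$$Y_{b,\tau+m+1}=-\operatorname{div}f^b(b)+E^b_b,\qquad E_b^b\sim F^{*(m+1-|\mathrm{an}(b)|)}.$$
Process $\rho$ sets $Y_{\rho,\tau+m+1}=W_{\rho,\tau}+E^\rho_\rho$, with $E^\rho_\rho\sim F^{*m}$.

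---

A process writes at most $m(\ell+1)+(m-1)^2$ symbols per step, so $B=m(m+\ell)$ suffices.

*Theorem 5.4:* Let $G$ be $r$-inseparable, and let $\underline{\mathbf X}$ be a positive polynomial Markov process on $\mathsf A^m$ with memory $\ell$. Algorithm 1 defines a polynomial network with graph $G$ and memory at most $\max(m,\ell)+1$. Its order $r$ statistics are those of $\underline{\mathbf X}$ with $B$ independent uniform symbols appended to every $X_{k,t}$.

*Proof:* The process is stationary, because it is a shift-equivariant function of $Z$ and of i.i.d. variables independent of $Z$.

*Each step is local.* The value $Z_\tau$ is a sum of symbols written by $\rho$ and its parents at times $\tau$ and $\tau+1$. So $\rho$ can read $Z_{\tau-1},\dots,Z_{\tau-\ell}$ in line 2. Since $1\le d_b(k)\le m-1$, line 3 occurs between times $\tau+2$ and $\tau+m$. So $\rho$ can read $W_\tau$ in lines 3 and 4.

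The flow value on any edge at $k$ is written by $k$ or by a parent of $k$. Values off $T_b$ are written at time $\tau$. Values on tree edges entering $k$ are written one step before $k$ needs them. Every input is therefore in the strict past of $k$ or its parents, at most $\max(m,\ell)+1$ steps back.

*The process is a network.* The past before time $t$ is a function of $(Z_\tau)_{\tau\le t-2}$ and of variables drawn before $t$. Given all of these, $Z_{t-1}$ has density $\kappa$, and the variables drawn at time $t$ are independent of it and of each other. So the transition density is a product over the quantities produced at time $t$. Each factor is the constant $1$, a convolution power of $F$, or $\kappa$. Its arguments are integer combinations of that quantity and of past symbols of the producing process and its parents. These factors are strictly positive polynomials. Thus (1) holds, and the graph is a subgraph of $G$.

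*The graph is $G$.* The marginal of $p_k$ on $Y_{k,t}$ is $F^{*j}(y-\lambda)$ for some $j\ge1$. Here $\lambda$ is a signed sum of distinct past symbols, and it includes one from each parent of $k$ in $G$. Since $F$ is nonconstant, so is $F^{*j}$. Hence $p_k$ depends on every parent.

*The statistics agree.* Divergences sum to zero, so for $b\ne\rho$,
$$Y_{b,\tau+m+1}=W_{b,\tau}+\sum_{k\in\mathrm{an}(b)}E_k^b.$$
For every $b$, including $\rho$, the total noise has density $F^{*m}$. These totals are independent over $b$ and $\tau$. By Lemma 5.3 and stationarity, $Y$ has the law of $\underline{\mathbf X}$.

Fix $R$ with $|R|=r$, and condition on $Z$ and all the noises $E$. This fixes $Y$. The tuples $(s_j)$, one per round, and the flows $f^b$, one per round and destination, are then mutually independent.

Each tuple $(s_j)$ is uniform subject to its sum. It has at least $r+1$ writers by Lemma 5.1, so the entries written by $R$ are i.i.d. uniform. Each flow $f^b$ has fixed divergence and is i.i.d. uniform off $T_b$. The values written by $R$ are those on the edges of $G_b$ in $\mathrm{out}(R)$, and these are i.i.d. uniform by Lemmas 5.1 and 5.2.

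Hence $(U_{k,t})_{k\in R,\,t\in\mathbb Z}$ is i.i.d. uniform and independent of $Y$. ∎

For $\mathsf A=\mathbb Z_q$, the theorem covers every Markov process with positive transition probabilities. On a finite alphabet some spare randomness is unavoidable. Indeed, if $a\notin\mathrm{pa}(v)$, then Lemma 4.1 with $R=\mathrm{pa}(v)\cup\{v\}$ gives
$$\mathrm I_n(a\to v)\le\sum_{j\ne a,v}H(X_j^n)+C.$$
So pairwise statistics do certify an edge when the remaining processes have too little entropy to relay it. On the circle, the extra symbols can be absorbed into the samples themselves.

*Lemma 5.5:* For $\mathsf A=\mathbb T$, the network of Theorem 5.4 can be converted into a polynomial network on $\mathbb T^m$ with graph $G$, the same memory bound, and exactly the order $r$ statistics of $\underline{\mathbf X}$.

*Proof:* Let $p=\prod_kp_k$ be the transition density of that network. Let it have memory $L$ and degree at most $d$ in each scalar variable. The density $\pi_n$ of $n$ consecutive steps is a product of $n$ factors $p$, averaged over the initial window. So it is a strictly positive polynomial of degree at most $D=(L+1)d$ in each scalar variable. The bound $D$ does not depend on $n$.

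Let $\Omega=2D+1$, and define $\iota:\mathbb T\to\mathbb T^{1+B}$ by
$$\iota(x)=(x,\Omega x,\dots,\Omega^Bx).$$
For a polynomial $\psi$ in the variables $(y_{k,t},u_{k,t})$, let $\psi^\iota$ be the result of substituting $\iota(x_{k,t})$ for each of them. At each $(k,t)$, the frequency $(n_0,\dots,n_B)$ becomes $\sum_jn_j\Omega^j$. This map is injective on $\{-D,\dots,D\}^{1+B}$. Integration over the variable at $(k,t)$ keeps exactly the terms with frequency zero there. Therefore, on polynomials of degree at most $D$ in each scalar variable, the map $\psi\mapsto\psi^\iota$ is injective and commutes with integration over the variables at any set of pairs $(k,t)$.

It follows that the $\pi_n^\iota$ are positive densities, consistent under deletion of the first or last time step. So they define a stationary process. Each $p_k^\iota$ is likewise a strictly positive transition density. For $n\ge L$, the identity $\pi_{n+1}=\pi_n\prod_kp_k$ holds at every point, so it survives substitution. The new process is thus a polynomial network.

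A polynomial is free of the past of process $j$ iff it equals its integral over that past. By injectivity, this holds for $p_k^\iota$ iff it holds for $p_k$. So the graph is $G$.

Finally, let $|R|=r$. By Theorem 5.4, the $R$-marginal of $\pi_n$ is the density of $X_R^n$ evaluated at the $y$-coordinates, with no dependence on the $u$-coordinates. By continuity this holds at every point. After substitution it is the density of $X_R^n$. ∎

*Theorem 5.6:* Let $2\le r<m$. For a directed graph $G$ on $[m]$, the following are equivalent.

(a) $G$ is $r$-inseparable.

(b) Every positive polynomial Markov process on $\mathbb T^m$ has the same order $r$ statistics as some polynomial network on $\mathbb T^m$ with graph $G$.

(c) Every single-edge network has the same order $r$ statistics as some network whose graph is a subgraph of $G$.

*Proof:* Theorem 5.4 and Lemma 5.5 show that (a) implies (b). Single-edge networks are polynomial, so (b) implies (c). Theorem 4.2 shows that (c) implies (a). ∎

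Outside the polynomial class, the conclusion holds to any accuracy. The next statement also covers real-valued processes, such as Gaussian autoregressions with nonsingular noise, after the normal distribution function is applied to each sample.

*Corollary 5.7:* Let $G$ be $r$-inseparable, $n\ge2$, and $\epsilon>0$. Let $\underline{\mathbf X}$ be any stationary process on $\mathbb T^m$ for which $X_{[m]}^n$ has a density. Then some polynomial network with graph $G$ matches the law of $X_R^n$ within $\epsilon$ in total variation, for every $r$-set $R$.

*Proof:* Add i.i.d. noise of density $F_h$ to all samples. For large $h$ this moves the law of $X_{[m]}^n$ by less than $\epsilon/2$, and the new density $\pi$ is continuous and strictly positive. By stationarity, $\pi$ is also the density of $n$ steps of the positive Markov process with memory $n-1$ and transition density $\pi/\int\pi\,d\underline x_n$.

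Convolve this transition density with $F_{h'}$ in all variables. The results are positive polynomial transition densities that converge to it uniformly. For large $h'$, the stationary law of $n$ steps moves by less than $\epsilon/2$. Now apply Theorem 5.6. ∎

Consider a test of the hypothesis "the graph is $G$" that uses a fixed number of independent finite recordings, each of at most $r$ processes. If $G$ is $r$-inseparable, letting $\epsilon\to0$ shows that the power of the test is at most its level against every stationary process with densities.

## VI. INFERENCE ON TOPOLOGIES WITH BOUNDED INDEGREE

By Lemma 5.1, every vertex of a $K$-inseparable graph has at least $K$ parents. This minimum is attained, and by typical regular graphs. Recall that $G$ is *strongly $K$-connected* if it stays strongly connected after any $K-1$ or fewer vertices are deleted.

*Lemma 6.1:* Let $2\le K<m$.

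1) Every strongly $K$-connected graph is $K$-inseparable.
2) The graph $C_m^K$, with edges from each $k$ to $k+1,\dots,k+K$ modulo $m$, is strongly $K$-connected.
3) Fix $K$. Let $G$ have the edges $k\to\sigma_i(k)$ for independent uniform permutations $\sigma_1,\dots,\sigma_K$, conditioned on having no loops or repeated edges. Then $G$ is strongly $K$-connected with probability $1-O(1/m)$.

*Proof:* 1) Let $|R|=K$, $v\in R$, and $a\notin R$. There is a directed path from $a$ to $v$ that avoids $R\setminus\{v\}$. It lies in $\mathrm{an}(v)$ and uses no edge of $\mathrm{out}(R)$.

2) After at most $K-1$ deletions, each remaining vertex still has an edge to the next remaining vertex around the cycle.

3) This is a standard expansion count. If $G$ is not strongly $K$-connected and $m$ is large, there are disjoint sets $S$ and $Q$, with $1\le s=|S|\le m/2$ and $|Q|=K-1$, such that all the $\sigma_i$, or all their inverses, map $S$ into $S\cup Q$. The conditioning rules out $s=1$. Before conditioning, the other cases have total probability at most
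$$2\sum_{2\le s\le m/2}\binom ms m^{K-1}\frac{\binom{s+K-1}{s}^K}{\binom ms^K}\ \le\ 2\sum_{2\le s\le m/2}\left[\frac{m(s+1)^K}{\binom ms}\right]^{K-1}.$$
The bracket is $O(1/m)$ for $s\le K+2$, and $O(1/m^2)$ uniformly for larger $s$. So the sum is $O(1/m)$. The conditioning event has probability tending to $e^{-K(K+1)/2}>0$, by the asymptotic count of Latin rectangles [14]. ∎

*Corollary 6.2:* Let $K\ge2$ and $m\ge K+2$. Take any positive polynomial Markov process on $\mathbb T^m$, any vertex $v$, and any $K$-set $S$ not containing $v$. There is a polynomial network with the same order $K$ statistics, with all indegrees and outdegrees equal to $K$, in which $\mathrm{pa}(v)=S$. In particular, every ordered pair of distinct vertices is an edge in one such network and a non-edge in another.

*Proof:* Relabel $C_m^K$ so that the $K$ vertices preceding $v$ are those of $S$, and apply Theorem 5.6. Since $m\ge K+2$, the set $S$ can be chosen to contain or to omit any given vertex other than $v$. ∎

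This answers the question about trees in Section I. The pairwise laws of any polynomial tree network also arise on every strongly $2$-connected graph, including those of indegree two.

The faithfulness condition of [2] requires each edge to carry positive directed information under every causal conditioning. The ambiguity persists even with a uniform lower bound on these quantities.

*Corollary 6.3:* Let $2\le K<m$. There is a single collection of order $K$ statistics, on the alphabet $\mathbb T^{m(m-1)}$, with the following property. For every $K$-inseparable $G$, it arises from a polynomial network with graph $G$ in which
$$\mathrm I_n(j\to k\,\|\,S)\ge(n-1)c$$
for every edge $j\to k$, every $S\subseteq[m]\setminus\{j,k\}$, and every $n$. Here $c$ is the absolute constant of Example 1.

*Proof:* Run all $m(m-1)$ single-edge networks independently, one in each coordinate of the alphabet, and take the resulting order $K$ statistics. Given $G$, keep the coordinates whose edge belongs to $G$. Replace each of the others, independently, by a network with graph $G$ from Theorem 5.6(b). The order $K$ statistics are unchanged, and the graph is $G$. Directed information is nonnegative and additive over independent coordinates, so the bound follows from (2). ∎

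| Order of the statistics | Graphs of indegree at most $K$ that fit | Ordered pairs whose edge status is decided |
|---|---|---|
| $K+1$ (Theorem 3.3, from [1]) | only the true graph | all |
| $K$ (Theorem 5.6, Corollary 6.2) | at least every $K$-inseparable one | none |

Table 1. What the statistics of an arbitrary polynomial network on $\mathbb T^m$ of indegree at most $K$ determine, for $K\ge2$ and $m\ge K+2$.

The imitating networks are finely tuned, and they generally have higher degree and longer memory than the processes they imitate. The results therefore do not preclude recovery within a fixed parametric family. They show that any such recovery from order $K$ statistics relies on assumptions beyond positivity, smoothness, and the indegree bound. We leave open whether exact imitation by positive networks extends to all smooth transition densities, or to Gaussian autoregressions. For these we have proved only Corollary 5.7.
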